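# MBAG Without the Square Root: Exponential Lower Bounds and a Threshold at Block Size Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—The inverse of an AdaGrad matrix is cheaper to maintain than its inverse square root. The Mini-Block Adaptive Gradient method (MBAG) therefore has a root-free variant, MBAG-N, which performed worse in experiments. We determine how much of this loss a better step size can recover. We count the iterations needed to reach gradient norm ε on smooth nonconvex problems with bounded gradients and i.i.d. noise. The damping is fixed, there is no momentum, and there are at least two blocks. With the best deterministic schedule, MBAG-N needs exp(Θ(ε⁻²)) iterations. We then allow the scalar step size to be any deterministic function of the accumulated matrices, which covers norm clipping, normalization and grafting. With diagonal blocks in dimension d, the optimal count is then ε^(−6d+O(1)). As soon as one block has size two or more, it is exp(Θ(ε⁻¹√log(1/ε))). The last two upper bounds assume that the block noise covariance has a known range and nonzero eigenvalues bounded below. The lower bounds hold under the same assumption.**

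***Index Terms*—Adaptive gradient methods, block-diagonal preconditioning, Sherman-Morrison formula, nonconvex optimization, lower bounds**

## I. Introduction

AdaGrad [2] accumulates outer products of stochastic gradients in a matrix $G_t$ and multiplies the gradient by $G_t^{-1/2}$. Lee's MBAG [1] keeps only small diagonal blocks of $G_t$. It updates their inverses by the Sherman-Morrison formula [3] and obtains the roots by Newton-Schulz iterations. Only the last stage needs matrix-matrix products. Omitting it gives MBAG-N:

$$\theta_{t+1}=\theta_t-\eta_tG_t^{-1}g_t. \tag{1}$$

For the update with the exact root, the bound of [1, Theorem 1] gives gradient norm $\varepsilon$ within $\widetilde O(\varepsilon^{-4})$ iterations. For MBAG-N, [1] reports lower accuracy (85.75% against 90.17% on CIFAR10) and concludes that the root matters.

There is a natural objection to this conclusion. Under persistent noise $G_t$ grows linearly, so with constant $\eta_t$ the steps of (1) have order $1/t$ instead of $1/\sqrt t$. This looks like an error of scale. One could try $\eta_t\propto\sqrt t$, or copy the step length from a method that works, a technique known as grafting [4].

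We show that these repairs fail in the worst case. The setting is that of the convergence analysis in [1], with fixed damping, no momentum and at least two blocks. Our contributions are as follows.

- We prove that every deterministic schedule needs $\exp(\Omega(\varepsilon^{-2}))$ iterations, even one that increases and is tuned to the horizon. A constant step attains this order.
- We study all rules that compute a scalar $\eta_t$ deterministically from $G_1,\dots,G_t$. For diagonal $G_t$, their optimal complexity lies between $\varepsilon^{-(6d-8)}$, up to logarithms, and $\varepsilon^{-(6d-2)}$.
- We show that one block of size two raises this complexity to $\exp(\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}))$. In dimension three, merging two coordinates into a block thus turns a polynomial complexity into an exponential one.

The upper bounds in the last two items assume that the rule knows the range of the block noise covariance, and that the nonzero eigenvalues of this covariance are bounded below. The lower bounds hold even for rules that know the entire noise law.

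## II. Related Work

Preconditioning with inverse second moments appears in adaptive natural gradient learning [5], the Online Newton Step [6] and SC-Adagrad [7]. The last two have logarithmic regret under exp-concavity and strong convexity, respectively. Lin et al. [8] argue for removing the root in deep learning. Their practical methods use moving averages, which we do not treat. Nonconvex upper bounds for scalar or diagonal accumulators raised to powers below one are given in [9], [10].

Nonconvex analyses of block and full-matrix AdaGrad [1], [11]–[13] keep the root. There, block structure affects constants, dimension factors and logarithms, but not the power of $\varepsilon$. Our descent inequality is the usual argument of [14] applied to $G_t^{-1}$.

The general lower bound for smooth stochastic problems is $\Omega(\varepsilon^{-4})$ [15]. Lower bounds specific to AdaGrad with the root appear in [16]–[18] and are also polynomial in $1/\varepsilon$. The work closest to ours in method is that of Drori and Shamir [19], who prove an $\Omega(\varepsilon^{-4})$ bound for SGD with general step sizes. From them and from Cartis et al. [20] we take the idea of fixing a trajectory first and interpolating an objective afterwards. Choosing noise that an adaptive step size cannot react to is also in the spirit of [19].

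The slow convergence of steps of order $1/t$ is well known. To our knowledge, the lower bounds over all schedules and all accumulator-based rules, the dependence on block size, and the matching rule are new.

## III. Preliminaries

### A. Notations

The $d$ coordinates are partitioned into $K$ blocks, the largest of size $\tau$. For a vector $v$, let $v_\pi$ be its part in block $\pi$, and let $\mathcal B(v)$ be the block-diagonal matrix with blocks $v_\pi v_\pi^\top$. Given a damping $\lambda>0$, MBAG-N starts at $\theta_1=0$ and runs (1) with

$$G_0=\lambda I,\qquad G_t=G_{t-1}+\mathcal B(g_t),\qquad H_t=G_t^{-1}.$$

We write $\nabla_t=\nabla f(\theta_t)$ and $g_t=\nabla_t+\zeta_t$, where the noise vectors $\zeta_t$ are i.i.d. Their block covariance is $\Sigma=\mathbb E\,\mathcal B(\zeta_t)$. Norms are Euclidean or spectral. For accuracy $\varepsilon$ and horizon $T$, put $\Lambda=\ln(1/\varepsilon)$ and $\ell=1+\ln T$.

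For $A\succ0$ and a vector $z$, let $p=\|A^{-1}z\|^2$ and $q=z^\top A^{-1}z$. The Sherman-Morrison formula gives, for $k\ge0$,

$$(A+kzz^\top)^{-1}z=\frac{A^{-1}z}{1+kq},\qquad \operatorname{tr}A^{-1}-\operatorname{tr}(A+kzz^\top)^{-1}=\frac{kp}{1+kq}. \tag{2}$$

### B. Step Sizes

A *schedule* is a deterministic sequence $\eta_t\ge0$. A *rule* is a sequence of measurable functions $\eta_t(G_1,\dots,G_t)\ge0$. Both may depend on $\varepsilon$, the horizon, the problem constants and the noise law, but not on $f$.

A rule can compute $\|g_t\|$, $\|H_tg_t\|$ and $\|G_t^{-1/2}g_t\|$, because it sees $\mathcal B(g_t)=G_t-G_{t-1}$. Rules therefore include clipping or normalizing the update, and grafting the step length of SGD, AdaGrad or MBAG itself.

## IV. MBAG-N with Pauses

This section describes the rule behind our upper bounds. Long steps are unsafe in directions where $G_t$ is still small. Noise fills the range of $\Sigma$ by itself, so the rule monitors the remaining directions.

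Let $P$ be the orthogonal projector onto the range of $\Sigma$. It is block diagonal, and $z_t=(I-P)g_t=(I-P)\nabla_t$ is free of noise. Let $J_t$ be the inverse of $(I-P)G_t(I-P)$ on $\ker P$, extended by zero. Then $J_t$ receives Sherman-Morrison updates with $z_t$, and $J_t\preceq H_t$ by block inversion.

At time $t$, put $p_\pi=\|J_{t-1}z_{t,\pi}\|^2$ and $q_\pi=z_{t,\pi}^\top J_{t-1}z_{t,\pi}$. The rule tests whether

$$p_\pi\le\frac1{8\eta}\Big(q_\pi+\frac{\varepsilon^2}{d(\lambda+t)}\Big)\quad\text{for every block }\pi. \tag{3}$$

> **Algorithm 1: Step sizes with pauses**
>
> At each time $t$ that is not already inside a pause:
>
> 1. If $t>1$ and (3) holds, set $\eta_t=\eta$.
> 2. Otherwise start a pause of length $k$, that is, set $\eta_t=\dots=\eta_{t+k-1}=0$. Gradients are still accumulated.

**Diagonal blocks.** Take $\eta=\varepsilon^{-2}$. The first pause has length $\lceil\varepsilon^{-4}\rceil$. A later pause starting at $t$ has length $\lceil64d\lambda^{-2}\varepsilon^{-6}(\lambda+t)\rceil$.

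**General blocks.** Take $\eta=1/(\varepsilon\sqrt\Lambda)$ and $R=\lceil\varepsilon^{-6}\rceil$. A pause starting at $t$ has length $k=\lceil d(\lambda+t)\rceil R^j$, where $j\in\{1,\dots,K+1\}$ is the least index such that

$$kq_\pi\notin[R^{-1/2},R^{1/2})\quad\text{for every }\pi. \tag{4}$$

Such a $j$ exists because each block excludes at most one index.

All these quantities are functions of $G_1,\dots,G_t$, so Algorithm 1 is a rule. Since $z_t$ is free of noise, they are also determined by $\zeta_1,\dots,\zeta_{t-1}$.

## V. Convergence Analysis

Fix $\Delta>0$ and $0<\nu\le1/8$. We make the following assumptions.

- A1 **Initial gap.** $f$ is differentiable and $f(0)-\inf f\le\Delta$.
- A2 **Smoothness.** $\nabla f$ is $1$-Lipschitz.
- A3 **Bounded gradients.** $\|\nabla f\|\le1$ and $\|g_t\|\le1$.
- A4 **I.i.d. noise.** The $\zeta_t$ are i.i.d. with mean zero.
- A5 **Noise gap.** Every nonzero eigenvalue of $\Sigma$ is at least $\nu$.

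Other constants in A2 and A3 reduce to these by rescaling $f$ and $\theta$. The class is contained in that of [1], so our lower bounds also apply there. Below, $c$, $C$ and the constants in asymptotic notation depend only on $d,\lambda,\Delta,\nu$, and $\varepsilon$ is sufficiently small in terms of these.

Let $N_{\rm rule}(\varepsilon)$ be the least $T$ with the following property. For every admissible noise law there is a rule such that, for every admissible $f$,

$$\Pr\Big(\min_{t\le T}\|\nabla_t\|<\varepsilon\Big)\ge\frac12.$$

Define $N_{\rm sched}(\varepsilon)$ in the same way with schedules.

**Theorem 1.** *Under A1–A5, if $K\ge2$, then $\ln N_{\rm sched}(\varepsilon)=\Theta(\varepsilon^{-2})$.*

**Theorem 2.** *Under A1–A5, if $\tau=1$ and $d\ge2$, then*
$$\varepsilon^{-(6d-8)}\Lambda^{-10d}\le N_{\rm rule}(\varepsilon)\le C\varepsilon^{-(6d-2)}.$$

**Theorem 3.** *Under A1–A5, if $K\ge2$ and $\tau\ge2$, then*
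$$\ln N_{\rm rule}(\varepsilon)=\Theta\big(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}\big).$$

In each lower bound, the objective depends on $\varepsilon$ and on the schedule or rule. With probability at least $3/4$, *all* iterates up to the stated time have gradient norm at least $\varepsilon$. Hence the worst case of $\min_{t\le T}\mathbb E\|\nabla_t\|^2$, the quantity bounded in [1], is $\Omega(1/\log T)$ for every schedule. In the setting of Theorem 3 it is $\Omega(\log\log T/\log^2T)$ for every rule.

We prove the upper bounds here and the lower bounds in Section VI.

### A. A Descent Inequality

Put $\delta_t=\operatorname{tr}(H_{t-1}-H_t)$.

**Lemma 1.** *Let $\eta\ge1$, and let $\eta_t\in\{0,\eta\}$ be determined by $\zeta_1,\dots,\zeta_{t-1}$. Let $\chi_t$ be the indicator that $\eta_t=\eta$ and $\|\nabla_s\|\ge\varepsilon$ for all $s\le t$. Then*

$$\eta\,\mathbb E\sum_{t\le T}\chi_t\nabla_t^\top H_{t-1}\nabla_t\le\Delta+2\eta^2\,\mathbb E\sum_{t\le T}\chi_t\delta_t. \tag{5}$$

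*Moreover, $\nabla_t^\top H_{t-1}\nabla_t\ge\varepsilon^2/(\lambda+t)$ whenever $\chi_t=1$.*

*Proof.* Applying (2) in each block gives $\|H_tg_t\|^2\le\delta_t$. Also $\|H_{t-1}-H_t\|\le\delta_t$, since this matrix is positive semidefinite. When $\eta_t=\eta$, A2 and A3 therefore give

$$f(\theta_{t+1})\le f(\theta_t)-\eta\nabla_t^\top H_{t-1}g_t+\eta\delta_t+\tfrac12\eta^2\delta_t.$$

Multiply by $\chi_t$ and sum. The function values telescope, and $\chi_t\nabla_t^\top H_{t-1}\zeta_t$ has mean zero. This proves (5). The last claim follows from $G_{t-1}\preceq(\lambda+t)I$. ∎

With $\eta_t\equiv1$, the right side of (5) is at most $\Delta+2d/\lambda$. Thus

$$\Pr\Big(\min_{t\le T}\|\nabla_t\|\ge\varepsilon\Big)\cdot\varepsilon^2\sum_{t\le T}\frac1{\lambda+t}\le\Delta+\frac{2d}\lambda,$$

which proves the upper bound in Theorem 1.

### B. Analysis of Algorithm 1

Let $\Phi_t=\operatorname{tr}(H_t-J_t)\ge0$. Consider a maximal interval $(i,j]$ of times with $\chi_t=1$. A pause ends at time $i$. By (2), (3) and $\sum_\pi q_\pi=\nabla_t^\top J_{t-1}\nabla_t$,

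$$\sum_{i<t\le j}\delta_t\le\Phi_i+\operatorname{tr}(J_i-J_j)\le\Phi_i+\frac1{4\eta}\sum_{i<t\le j}\nabla_t^\top H_{t-1}\nabla_t.$$

Substituting into (5) gives

$$\eta\varepsilon^2\,\mathbb E\sum_{t\le T}\frac{\chi_t}{\lambda+t}\le2\Delta+4\eta^2\,\mathbb E\sum_{i\text{ ends a pause}}\Phi_i. \tag{6}$$

Condition on the past at the start of a pause of length $k$. The true gradient is constant during the pause. In each block, the added matrix $\sum g_sg_s^\top$ therefore dominates $\sum(\zeta_s-\bar\zeta)(\zeta_s-\bar\zeta)^\top$, where $\bar\zeta$ is the mean noise in the pause. The latter matrix is supported on the range of $P$. By Chebyshev's inequality, it is within $\nu k/2$ of the corresponding block of $k\Sigma$, except with probability $C/k$. So at the end $i$ of the pause, with conditional probability at least $1-C/k$,

$$G_i\succeq\tfrac12\nu kP,\qquad\text{and hence}\qquad\|PH_iP\|\le\frac2{\nu k}. \tag{7}$$

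In all cases $\Phi_i\le d/\lambda$.

*Proof of the upper bound in Theorem 2.* Suppose first that $\Sigma\ne0$. Let a coordinate violate (3), and let $z$ and $J$ be its entries in $z_t$ and $J_{t-1}$. The coordinate is noiseless, and since $J\le1/\lambda$,

$$J>\frac1{8\eta},\qquad z^2>\frac{\lambda^2\varepsilon^2}{8\eta d(\lambda+t)}.$$

The pause adds $kz^2\ge8\eta$ to its accumulator, so it never violates (3) again. Hence at most $d-1$ pauses follow the first.

Here $\Phi_t=\operatorname{tr}PH_tP$ is nonincreasing. By (7), its expectation after the first pause is at most $C\varepsilon^4$. Thus (6) gives $\mathbb E\sum_t\chi_t/(\lambda+t)\le C$.

The pauses contribute at most $4\Lambda+6(d-1)\Lambda+C$ to $\sum_t1/(\lambda+t)$. If all gradients up to time $T$ have norm at least $\varepsilon$, then

$$\sum_{t\le T}\frac{\chi_t}{\lambda+t}\ge\ln T-(6d-2)\Lambda-C.$$

Markov's inequality gives the claim.

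If $\Sigma=0$, use $\eta_t\equiv1$ instead. With $X_t=\lambda+\sum_{s\le t}\|\nabla_s\|^2$, we have $\nabla_t^\top H_{t-1}\nabla_t\ge\ln(X_t/X_{t-1})$. By (5), $\ln(1+T\varepsilon^2/\lambda)\le C$ as long as no gradient has norm below $\varepsilon$. So $C\varepsilon^{-2}$ iterations suffice. ∎

*Proof of the upper bound in Theorem 3.* Every pause has $k\ge d(\lambda+t)/\varepsilon^2$. If block $\pi$ triggered it, then by (2) it lowers $\operatorname{tr}J$ by at least

$$\frac{p_\pi}{1/k+q_\pi}>\frac1{8\eta}.$$

There are therefore at most $1+8\eta d/\lambda$ pauses.

Consider a pause from $t$ to $i=t+k-1$. Block inversion gives $H_i-J_i=Q(PH_iP)Q^\top$ with $Q=P-J_iG_iP$. Hence

$$\Phi_i\le d\,\|PH_iP\|\,\big(1+\|J_iG_iP\|^2\big).$$

Within block $\pi$,

$$J_iG_iP=J_iG_{t-1}P+J_iz_{t,\pi}\Big(\sum_{s=t}^iPg_{s,\pi}\Big)^{\!\top}.$$

Since $J_i^2\preceq J_i/\lambda\preceq H_{t-1}/\lambda$, the first term has squared norm at most $(\lambda+t)/\lambda\le k/(\lambda R)$. By (2), (4) and $p_\pi\le q_\pi/\lambda$, the second has squared norm at most

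$$\frac{k^2p_\pi}{(1+kq_\pi)^2}\le\frac k\lambda\cdot\frac{kq_\pi}{(1+kq_\pi)^2}\le\frac k{\lambda\sqrt R}.$$

Together with (7), this bounds the conditional expectation of $\Phi_i$ by $CR^{-1/2}\le C\varepsilon^3$. The right side of (6) is then at most $2\Delta+C\eta^3\varepsilon^3\le C$. Therefore

$$\mathbb E\sum_{t\le T}\frac{\chi_t}{\lambda+t}\le\frac{C\sqrt\Lambda}{\varepsilon}.$$

Each pause contributes at most $C\Lambda$ to $\sum_t1/(\lambda+t)$, for a total of at most $C\eta\Lambda=C\sqrt\Lambda/\varepsilon$. By Markov's inequality, it suffices to take $\ln T$ equal to a large constant times $\sqrt\Lambda/\varepsilon$. ∎

## VI. Hard Instances

All three constructions have the same form. A noisy coordinate $x$ has slope $\varepsilon$, and its accumulator grows linearly. A noiseless vector $y$ has a direction in which the accumulator is much smaller. A step size large enough to make progress in $x$ produces a long step in $y$, and we make the objective rise along that step.

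### A. From Gradient Sequences to Objectives

Let $x$ be a coordinate of one block, and let $y\in\mathbb R^n$ consist of coordinates outside that block. All other coordinates have zero gradient and zero noise. The noise is $\xi_t-\varepsilon$ in coordinate $x$ and zero elsewhere, where the $\xi_t\in\{\pm\frac12\}$ are i.i.d. with mean $\varepsilon$. Its variance is $\frac14-\varepsilon^2\ge\frac18$, so A4 and A5 hold.

Fix a rule. A *script* is a deterministic sequence $u_1,\dots,u_T\in\mathbb R^n$. If $g_t=(\xi_t,u_t)$, then $G_t$ is deterministic, because $\xi_t^2=\frac14$. So are $\eta_t$ and the $y$-part $v_t$ of $H_tg_t$. Define

$$y_1=0,\qquad y_{t+1}=y_t-\eta_tv_t,\qquad s_t=\eta_t\|v_t\|.$$

Since $s_t$ depends only on $u_1,\dots,u_t$, we may choose $u_{t+1}$ after seeing $s_t$.

Let $\omega(s)=\min(s^2,s)$ and $C_1=1+1/\Delta$. For a constant $\gamma$ fixed in the next lemma, put

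$$D_t=\eta_t\Big(\langle u_t,v_t\rangle+\frac{4\varepsilon^2}t\Big),\qquad \Gamma_t=D_t+C_1\,\omega\Big(\frac{4\varepsilon\eta_t}t\Big)-\gamma\,\omega(s_t).$$

The three terms of $\Gamma_t$ account for the first-order descent, the random fluctuation, and the rise that we build into the objective.

**Lemma 2.** *There is $\gamma\in(0,1]$, depending only on $d$ and $\Delta$, with the following property. Let $\varepsilon\le\gamma$, and suppose that a script satisfies*

1. *$\|u_t\|\le\gamma$ and $\|u_{t+1}-u_t\|\le\gamma s_t$;*
2. *the entries of each $v_t$ sum to at least $\|v_t\|/3$;*
3. *$\sum_{t\le T}\max(\Gamma_t,0)\le\Delta/4$.*

*Then there is an $f$ satisfying A1–A3 for which $\Pr(\min_{t\le T}\|\nabla_t\|\ge\varepsilon)\ge3/4$.*

*Proof. Interpolation.* Define $h_1=0$ and

$$h_{t+1}=h_t+\langle u_t,y_{t+1}-y_t\rangle+\gamma\omega(s_t).$$

For $i<j$, let $S=\sum_{i\le t<j}s_t$. Condition 2 gives $S\le3\sqrt n\,\|y_j-y_i\|$. Condition 1 gives, for $k\in\{i,j\}$,

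$$\|u_j-u_i\|\le\gamma S,\qquad|h_j-h_i|\le2\gamma S,\qquad|h_j-h_i-\langle u_k,y_j-y_i\rangle|\le2\gamma S^2.$$

In particular, coinciding points carry identical data.

We use the $C^{1,1}$ extension theorem [21], [22]. Suppose that, for all $i,j$,

$$\|u_j-u_i\|\le L\|y_j-y_i\|,\qquad|h_j-h_i-\langle u_i,y_j-y_i\rangle|\le L\|y_j-y_i\|^2.$$

The theorem states that some function on $\mathbb R^n$ has values $h_t$ and gradients $u_t$ at the points $y_t$, and has a $C_nL$-Lipschitz gradient. Call this function $h^W$. In our case $L\le C\gamma$.

To bound the gradient globally, extend the values $h_t$ to a $C\gamma$-Lipschitz function and mollify it at scale one. The result $h^L$ has first and second derivatives bounded by $C\gamma$. Within distance $2$ of the points $y_t$, both $|h^W-h^L|$ and $\|\nabla h^W\|$ are at most $C\gamma$. Let $\phi$ be a smooth cutoff that equals $1$ near these points, vanishes beyond distance $2$, and has first and second derivatives bounded by $C$. Then

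$$h=h^L+\phi\,(h^W-h^L)$$

interpolates the data, satisfies $\|\nabla h\|\le C\gamma$, and has a $C\gamma$-Lipschitz gradient. Here $C$ depends only on $n$.

*The objective.* Let $\psi(r)=r$ for $r\ge-\Delta/2$. Let $\psi'$ be linear on $[-3\Delta/2,-\Delta/2]$, with values $0$ and $1$ at the ends, and zero further left. Then $\psi\ge-\Delta$. Set

$$f(x,y)=\psi(\varepsilon x+h(y)).$$

Its gradient is bounded by $C\gamma$ and is $(C\gamma+C\gamma^2/\Delta)$-Lipschitz. So A1–A3 hold if $\gamma$ is small.

*The trajectory.* Let $\alpha_t=\eta_t/(\lambda+t/4)\le4\eta_t/t$, and define $x_1=0$ and $x_{t+1}=x_t-\alpha_t\xi_t$. The variables $W_t=\varepsilon\alpha_t(\xi_t-\varepsilon)$ are independent and centered, and each has range of length $\varepsilon\alpha_t$. With $\vartheta=8/\Delta$, Hoeffding's lemma and the bound $W_t\le\varepsilon\alpha_t$ give

$$\ln\mathbb Ee^{\vartheta W_t}\le\vartheta C_1\,\omega(\varepsilon\alpha_t).$$

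By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-2}>3/4$,

$$\sum_{s\le t}W_s\le\frac\Delta4+C_1\sum_{s\le t}\omega(\varepsilon\alpha_s)\quad\text{for all }t\le T.$$

On this event,

$$\varepsilon x_t+h(y_t)\ge-\frac\Delta4-\sum_{s<t}\Gamma_s\ge-\frac\Delta2\quad\text{for all }t\le T.$$

Thus $\nabla f(x_t,y_t)=(\varepsilon,u_t)$. By induction, the algorithm run on $f$ has $\theta_t=(x_t,y_t)$ and $g_t=(\xi_t,u_t)$. ∎

Put $M=8C_1/\gamma$, and call a time $t$ *guarded* if $t\|v_t\|\ge M\varepsilon$. At a guarded time, $4\varepsilon\eta_t/t\le\gamma s_t/(2C_1)$. Since $\omega(as)\le a\omega(s)$ for $a\le1$,

$$\Gamma_t\le\kappa_ts_t-\frac\gamma2\omega(s_t),\qquad\text{where}\quad\kappa_t=\frac{\langle u_t,v_t\rangle+4\varepsilon^2/t}{\|v_t\|}\le\|u_t\|+\varepsilon. \tag{8}$$

We combine this with the elementary inequality

$$\kappa s-\frac\gamma2\omega(s)\le\frac{\kappa^2}{2\gamma}\qquad(s\ge0,\ 0\le\kappa\le\gamma/2). \tag{9}$$

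### B. Schedules

*Proof of the lower bound in Theorem 1.* Take $n=1$. We will choose small constants $B\le\min(\lambda,\gamma^2/16)$ and $c_0$. Let $T$ be the largest integer with $\varepsilon^2\ell\le c_0$.

Call $t$ *large* if $\eta_t\ge\bar\eta:=2\lambda/\gamma$. Let $t^+$ be the first large time in $[t,T]$, and set

$$u_t=\sqrt{B/(\ell t^+)},$$

with $u_t=0$ if there is no such time. Then $\sum_tu_t^2\le B$, so $u_t/(2\lambda)\le v_t\le u_t/\lambda$. The script changes only after a large time, when it falls by at most $u_t\le\gamma s_t$. Conditions 1 and 2 follow.

At a large time, $tv_t\ge\sqrt{Bt/\ell}/(2\lambda)$. Such a time is guarded if $c_0/B$ is small, and then

$$\kappa_t\le\frac{\sqrt{B/\ell}+8\lambda\varepsilon^2\sqrt{\ell/B}}{\sqrt t}.$$

By (8) and (9), the large times contribute at most $C(B+c_0^2/B)$ to the sum in condition 3. At every other time,

$$\Gamma_t\le\frac{\bar\eta u_t^2}\lambda+\frac{4\bar\eta\varepsilon^2}t+\frac{16C_1\bar\eta^2\varepsilon^2}{t^2}.$$

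These bounds sum to at most $C(B+c_0+\varepsilon^2)$. Choosing first $B$ and then $c_0$ small gives condition 3, and Lemma 2 applies. ∎

### C. Diagonal Blocks

The preceding script looks ahead in the schedule, which is impossible against a rule. A rule can also pause until a coordinate has a large accumulator. We therefore give each coordinate its own range of times.

*Proof of the lower bound in Theorem 2.* Take $n=d-1$, and set

$$\rho=\varepsilon^2\Lambda^3,\qquad Z=\frac1{\Lambda\rho},\qquad\sigma_1=\varepsilon\Lambda,\qquad\sigma_{i+1}^2=\frac{\rho^2}Z\sigma_i^2,\qquad T=\lfloor Z/\sigma_n^2\rfloor.$$

Since $Z/\sigma_n^2=\varepsilon^{-4}\Lambda^{-6}(\varepsilon^{-6}\Lambda^{-10})^{d-2}$, we have $T\ge\varepsilon^{-(6d-8)}\Lambda^{-10d}$ and $\ell=O(\Lambda)$.

Let $u_1=(\sigma_1,\dots,\sigma_n)$. After step $t$, lower each entry that exceeds the cap $1/(\Lambda\sqrt{t+1})$. Stop when it reaches the cap or has fallen by $\gamma s_t/n$. Conditions 1 and 2 hold, and

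$$\min\Big(\sigma_i,\frac1{\Lambda\sqrt t}\Big)\le u_{t,i}\le\sigma_i.$$

Given $t\le T$, take the least $i$ with $\sigma_i^2t\le Z$. Then $\sigma_i^2t\ge\rho^2$, and

$$\|v_t\|\ge v_{t,i}\ge\frac{\min(\sigma_i\sqrt t,\,1/\Lambda)}{\sqrt t\,(\lambda+\sigma_i^2t)}\ge\frac{c\rho}{\sqrt t}.$$

If $\sigma_1\sqrt t\le1/\Lambda$, then $tv_{t,1}\ge\sigma_1/(\lambda+1)$. Otherwise $t\|v_t\|\ge c\rho/(\Lambda\sigma_1)$. Both bounds are at least $c\varepsilon\Lambda$, so every time is guarded.

Let $I_t$ be the set of entries that are still above the cap after step $t$. Each of them fell by exactly $\gamma s_t/n$. Hence

$$\sum_t\sum_{i\in I_t}u_{t,i}s_t\le\frac n\gamma\sum_i\sigma_i^2=o(1).$$

Every other entry satisfies $u_{t,i}\le1/(\Lambda\sqrt t)+u_{t,i}-u_{t+1,i}$. Therefore $\kappa_t\le\sum_{i\in I_t}u_{t,i}+\kappa_t'$, where

$$\kappa_t'=\frac n{\Lambda\sqrt t}+\sum_i(u_{t,i}-u_{t+1,i})+\frac{C\varepsilon^2}{\rho\sqrt t}.$$

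We have $\sum_t\kappa_t'^2\le C(\ell/\Lambda^2+\sigma_1^2)=o(1)$. Now (8), and (9) applied to $\kappa_t'$, give $\sum_t\max(\Gamma_t,0)=o(1)$. Lemma 2 applies. ∎

### D. Blocks of Size Two

A pause of any length adds only a rank-one matrix to a noiseless block. It can make a scalar accumulator arbitrarily large, but it cannot do so for the smaller eigenvalue of a $2\times2$ block. Our script turns the gradient just enough to keep that eigenvalue in use.

*Proof of the lower bound in Theorem 3.* Let $y$ consist of two coordinates of one block, and let $x$ lie in another block. Write $u_t=a_t(1,m_t)^\top$. Write the accumulator of $y$ as

$$\begin{pmatrix}A_t&A_tb_t\\A_tb_t&A_tb_t^2+\mu_t\end{pmatrix},\qquad A_0=\mu_0=\lambda,\quad b_0=0.$$

Direct calculation gives

$$\begin{aligned}A_t&=A_{t-1}+a_t^2,\qquad A_t(m_t-b_t)=A_{t-1}(m_t-b_{t-1}),\\ \mu_t&=\mu_{t-1}+A_{t-1}(m_t-b_{t-1})^2\,(1-A_{t-1}/A_t),\end{aligned} \tag{10}$$

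and

$$v_t=\frac{a_t}{A_t}\binom10+\frac{a_t(m_t-b_t)}{\mu_t}\binom{-b_t}1,\qquad\langle u_t,v_t\rangle=\frac{a_t^2}{A_t}+\frac{a_t^2(m_t-b_t)^2}{\mu_t}. \tag{11}$$

Let $T$ be the largest integer with $\ell\le c_0\sqrt\Lambda/\varepsilon$, for a small constant $c_0$. Put

$$w=16\lambda M^2\varepsilon^2,\qquad r=\lambda\ln(1/w)/\ell.$$

For small $\varepsilon$ we have $w\le\varepsilon$ and $r\le\lambda/16$.

*Step 1: the script.* We maintain the invariants

$$a_t^2\ge\frac{wA_{t-1}}t,\qquad0\le m_t-b_{t-1}\le\sqrt{\frac r{A_{t-1}}}. \tag{12}$$

Call $t$ *tuned* if the first and last inequalities in (12) are equalities. Start with $a_1=\sqrt{w\lambda}$ and $m_1=\sqrt{r/\lambda}$, so that time $1$ is tuned. By (10) and (12),

$$a_t\ge a^\circ:=\sqrt{\frac{wA_t}{t+1}},\qquad b_t\le m_t\le m^\circ:=b_t+\sqrt{\frac r{A_t}}. \tag{13}$$

To obtain $u_{t+1}$, first lower $a$ to $a^\circ$ with $m$ fixed, and then raise $m$ to $m^\circ$ with $a$ fixed. Stop early if the path traced by $u$ reaches length $\gamma s_t$. This preserves (12). Either $t+1$ is tuned, or the path has length exactly $\gamma s_t$.

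The sequence $a_t$ is nonincreasing and $m_t$ is nondecreasing. By (10) and (12),

$$0\le b_t-b_{t-1}=(m_t-b_{t-1})\Big(1-\frac{A_{t-1}}{A_t}\Big)\le2\sqrt r\,\big(A_{t-1}^{-1/2}-A_t^{-1/2}\big).$$

Summing and using (12) again gives $0\le b_t\le m_t\le2\sqrt{r/\lambda}\le\frac12$. Hence $\|u_t\|\le2a_1=O(\varepsilon)$, and the whole path of $u$ has length at most $2a_1$. Condition 1 holds. Condition 2 follows from (11), since both coefficients there are nonnegative and $b_t\le\frac12$.

Taking the inner product of $v_t$ with $(1,b_t)^\top$ and using (13),

$$\|v_t\|\ge\frac{a_t}{2A_t}\ge\frac w{2(t+1)a_t}\ge\frac w{4ta_1}=\frac{M\varepsilon}t.$$

So every time is guarded, and (8) gives $\kappa_t\le C\varepsilon$.

*Step 2: $\mu_t$ stays bounded.* Split $\{1,\dots,T\}$ into maximal intervals $[i,j)$ on which $m_t$ is constant. The script raises $m$ only after $a$ has reached its target. Hence $a_i^2=wA_{i-1}/i$, and

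$$A_{j-1}-A_{i-1}\le wA_{i-1}(j/i-1).$$

The gradients in such an interval are parallel, so together they act as one rank-one update. By (10) and (12),

$$\mu_{j-1}-\mu_{i-1}\le r\Big(1-\frac{A_{i-1}}{A_{j-1}}\Big)\le r\min\{1,\,w(j/i-1)\}\le\frac{r\ln(j/i)}{\ln(1/w)}.$$

The last inequality is clear for $j/i\ge1/w$, and follows from concavity of the logarithm otherwise. Summing over the intervals gives

$$\mu_T\le\lambda+\frac{r\ln(T+1)}{\ln(1/w)}\le2\lambda.$$

*Step 3: times shortly after a tuned time.* Call $t$ *covered* if some $i\in(t/2,t]$ is tuned, and put $A=A_{i-1}$. Then

$$\frac{wA}t\le a_t^2\le\frac{wA}i,\qquad A\le A_t\le(1+w)A\le2A.$$

By (10), the sequence $A_s(m_s-b_s)$ is nondecreasing, and it equals $\sqrt{rA}$ at $s=i$. Thus $m_t-b_t\ge\frac12\sqrt{r/A}$. From (11), (13) and Step 2,

$$\|v_t\|\ge\frac{a_t(m_t-b_t)}{\mu_t}\ge\frac1{4\lambda}\sqrt{\frac{wr}t},\qquad\langle u_t,v_t\rangle\le\Big(1+\frac r\lambda\Big)\frac{a_t^2}{A_t}\le\frac{4w}t.$$

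Hence $\kappa_t^2\le C\varepsilon^2/(rt)$. By (8) and (9), the covered times contribute at most

$$\frac{C\varepsilon^2\ell}r\le\frac{C\varepsilon^2\ell^2}\Lambda\le Cc_0^2$$

to the sum in condition 3.

*Step 4: the remaining times.* First consider the times $t$ for which $t+1$ is not tuned. Each uses path length $\gamma s_t$, so their values of $s_t$ sum to at most $2a_1/\gamma$. Since $\Gamma_t\le\kappa_ts_t$, they contribute $O(\varepsilon^2)$.

Finally, consider the uncovered times $t$ for which $t+1$ is tuned. If $t<t'$ are two such times, then $t+1\le t'/2$. There are therefore at most $2\ell$ of them, and by (9) each contributes $O(\varepsilon^2)$.

The total is at most $Cc_0^2+O(\varepsilon^2\ell)=Cc_0^2+o(1)$. This is below $\Delta/4$ for small $c_0$, and Lemma 2 completes the proof. ∎

## VII. Conclusion

With fixed damping, no momentum and at least two blocks, no schedule gives MBAG-N a polynomial worst-case complexity. A scalar step size computed from the accumulators can do so for diagonal preconditioning, under A5 and with the noise range known, but the exponent grows like $6d$. Once a block has two coordinates, no such rule can.

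The lower bounds do not cover momentum, a single full block, or a separate step size for each block. Nor do they cover rules that use randomness, function values or the signs of block gradients. Fixed damping is essential: taking $\lambda=T$ and $\eta_t\equiv\sqrt T$ in Lemma 1 restores $O(\varepsilon^{-4})$ iterations. With that choice, however, $G_t$ stays within a factor of two of $\lambda I$, and the method does almost no preconditioning.
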